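# When Do Flips Beat Votes? Optimal Confidence Estimation from Prediction Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

The labels that a network predicts during training indicate its confidence on unlabeled samples. Li, Hu and Chen (2023) observed that counting how often the prediction flips ranks samples better than counting the votes for the majority label. We ask why, and whether another statistic of the same labels does better still. We answer both questions in the stationary Gaussian model of SGD. At small learning rates, flips are strictly more precise than votes for every sample, Hessian and noise covariance. Neither is optimal, but a *debounced* flip count asymptotically is. When disagreements last many epochs, the AURC regrets of votes, flips and the best possible score are in the ratio 4 : 2 : 1. At a fixed learning rate the order can reverse, and on confident samples the threshold is a correlation of exactly 1/3 between consecutive epochs. The main tool is an asymptotically exact formula for the Fisher information of a correlated Gaussian sequence quantized to one bit at a high threshold.

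## 1 Introduction

Softmax outputs are often overconfident, and correcting them usually takes labels. Li et al. (2023) avoid labels by using *training consistency*, the fraction of consecutive epochs in which a sample keeps its predicted class. They train the network to imitate this score and bound the gap between the two in area under the risk-coverage curve (AURC). Their guarantee leaves open how good the score itself is.

Their appendix reports a puzzling comparison. Consistency outperforms *label frequency*, the share of epochs that vote for the most common class. If the predictions were independent and identically distributed, the vote count would be a sufficient statistic, and flips could only add noise.

In this paper, we show that the dependence created by SGD is enough to produce this advantage. We also find the best performance available from the predicted labels, and a simple score that attains it in the limit. The results are theorems about a standard model of training. We report no experiments.

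**Related work.** Training histories underlie forgetting events (Toneva et al., 2019), correctness ranking (Moon et al., 2020) and the checkpoint disagreement score of Rabanser et al. (2025). We know of no efficiency comparison or optimality theorem for these scores.

The closest idea comes from biophysics. For a two-state Markov receptor with short bound intervals, Endres and Wingreen (2009) show that counting binding events is efficient and halves the variance of the occupancy estimate. Predicted labels are not Markov. Their flips come in bursts, so the flip count is not efficient, and its advantage over votes needs a different argument.

Debouncing is the runs method of extreme value statistics (Smith and Weissman, 1994; Cissokho and Kulik, 2022). The random walk limit below and its extremal index $\theta$ are classical (Pickands, 1969; Hsing et al., 1996).

For correlated one-bit data, the Fisher information involves high-dimensional orthant probabilities and is usually replaced by lower bounds (Stein, 2015; see also Rosenthal and Tabrikian, 2025). We obtain matching upper and lower bounds in our regime. Writing a likelihood score through a Gaussian divergence is a known device (Gobet, 2001). The new ingredient is the vector field that makes it sharp.

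## 2 Flips and Votes: Two Members of One Family

**Definition: training model.** We take two classes and linearize SGD around a minimum, as in Mandt et al. (2017). With one step per epoch, the centered weights are the stationary solution of

$$w_{t+1}=(\mathrm{Id}-\eta H)w_t+\eta\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,\Sigma).$$

Here $H$ and $\Sigma$ are arbitrary positive definite matrices, and $0<\eta<2/\|H\|$.

The *limiting class* of a sample is the class predicted at the minimum. At epoch $t$, the logit gap in its favor is $m+g^\top w_t$, where $m>0$ and $g\ne0$. Let $\sigma_\eta^2=\operatorname{Var}(g^\top w_t)$ and put

$$Z_t=-g^\top w_t/\sigma_\eta,\qquad u=m/\sigma_\eta,\qquad I_t=\mathbb 1\{Z_t>u\},\qquad \rho_k=\mathbb E Z_0Z_k .$$

Thus $u$ is the standardized margin, and $I_t=1$ marks a *dissent* from the limiting class. A *score* is a function of $I=(I_1,\dots,I_T)$. This covers every statistic of the predicted labels that ignores the names of the classes.

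**Definition: debounced consistency.** Count the dissents that are followed by $\ell$ epochs without dissent:

$$N_\ell=\sum_{t=1}^{T-\ell}I_t\prod_{j=1}^{\ell}(1-I_{t+j}).$$

Let $\hat N_\ell$ be the same count with the majority class in place of the unknown limiting class. Ties go to the first prediction. We compare three kinds of score.

- Label frequency is $S_0=1-\hat N_0/T$.
- Training consistency is $S_1=1-(2N_1+I_T-I_1)/(T-1)$.
- Debounced consistency is $S_\ell=1-\hat N_\ell/T$, for $\ell\ge2$.

**Qualitative analysis.** Dissents arrive in rare episodes. A small change of margin changes the rate of the episodes but hardly changes their shape. Votes weight each episode by its random length, and flips weight it by its random number of boundary crossings. Both weights add noise. For large $\ell$, the count $N_\ell$ gives nearly every episode weight one.

**Quantitative analysis.** The *ranking noise* of a score and the Fisher information of the history are

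$$\mathcal V(S)=\frac{\operatorname{Var}S}{(\partial_u\mathbb ES)^2},\qquad J_T(u)=\mathbb E\big[(\partial_u\log \mathbb P_u(I))^2\big].$$

To first order, $\sqrt{\mathcal V(S)}$ is the margin difference that moves the score by one standard deviation. The Cramér–Rao inequality gives $J_T\mathcal V(S)\ge1$ for every score.

## 3 Theoretical Guarantee

### 3.1 A Single Sample

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Let $\Gamma$ solve $H\Gamma+\Gamma H=\Sigma$, and define

$$\delta=\frac{m^2\,g^\top\Sigma g}{2(g^\top\Gamma g)^2},\qquad b_k=2\bar\Phi\big(\sqrt{k\delta/2}\big),\qquad \theta=\exp\Big(-\sum_{k\ge1}\frac{b_k}{k}\Big).$$

In the limit below, an episode contains $1/\theta$ dissents on average. Small $\delta$ means long episodes.

**Theorem 1.** *Fix $H,\Sigma,g$. Let $\eta\to0$ and $T\to\infty$ at any relative speed, and let the margin converge to $m>0$.*

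*(a) The Fisher information satisfies $J_T(u)\sim\theta\,T\,u\,\phi(u)$.*

*(b) For each $\ell$, the product $J_T(u)\,\mathcal V(S_\ell)$ converges to a number $F_\ell$ that depends only on $\ell$ and $\delta$.*

*(c) For every $\delta>0$,*

$$1<F_1<F_0=\theta\Big(1+2\sum_{k\ge1}b_k\Big),\qquad 1\le F_\ell\le1+\frac2\theta\sum_{k>\ell}b_k .$$

*Moreover, $F_0\to4$ and $F_1\to2$ as $\delta\to0$.*

Since $b_k\le e^{-k\delta/4}$, the loss of the debounced score vanishes exponentially in $\ell$.

*Proof.* Lemma 2 gives $Tu\phi(u)\,\mathcal V(N_\ell)\to f_\ell$, with $f_\ell$ defined in (4). Lemma 3 proves (c) for $F_\ell=\theta f_\ell$.

Apply Cramér–Rao to $N_\ell$ and let $\ell\to\infty$. This gives $\liminf J_T/(Tu\phi(u))\ge\theta$. Lemma 4 gives the matching upper bound, so (a) holds. Lemma 5 replaces $N_\ell$ by $S_\ell$, which proves (b). ∎

### 3.2 Ranking a Population

**Definition of AURC regret.** Consider samples that share the law of the noise $(g^\top w_t)$ and differ in margin. Let $m$ have a positive continuous density on $[m_0,m_1]\subset(0,\infty)$. Given $m$, the limiting class is wrong with probability $r(m)$, independently of the noise. We assume that $r$ is $C^1$ with $r'<0$.

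At coverage $\alpha$, a score accepts the top $\alpha$-fraction of its distribution, with ties broken at random. Set

$$\mathrm{AURC}(S)=\int_0^1\mathbb P(\text{wrong}\mid\text{accepted at coverage }\alpha)\,d\alpha,$$

$$\mathrm{Reg}_T(S)=\mathrm{AURC}(S)-\mathrm{AURC}(m).$$

Probabilities are over the sample and the run. Let $\mathrm{Reg}_T^*$ be the infimum of the regret over all scores, including randomized scores designed with full knowledge of the model.

**Theorem 2.** *With $\delta$ evaluated at $m_1$, for every $\ell$,*

$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\ \left|\frac{\mathrm{Reg}_T(S_\ell)}{\mathrm{Reg}_T^*}-F_\ell\right|=0 .$$

So for small $\eta$ and long training, consistency has strictly lower AURC than label frequency. Debounced consistency with large $\ell$ has lower AURC than both, and its regret comes within any factor $1+\varepsilon$ of the optimum.

*Proof.* Put $u_1=m_1/\sigma_\eta$ and

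$$V_\ell(u)=\lim_{T\to\infty}T\,\mathcal V(N_\ell),\qquad \bar J=\limsup_{T\to\infty,\ u\to u_1}J_T(u)/T .$$

Theorem 1 and Lemma 2 hold along arbitrary sequences. A diagonal argument therefore gives, as $\eta\to0$,

$$\bar J\sim\theta u_1\phi(u_1),\qquad V_\ell(u_1)\bar J\to F_\ell .$$

By Lemma 2 and compactness, the derivative condition of Lemma 6 holds for small $\eta$.

Lemmas 6 and 7 bound the limsup of the ratio by $V_\ell(u_1)\bar J$. Since $\mathrm{Reg}_T^*\le\mathrm{Reg}_T(S_j)$, its liminf is at least $V_\ell(u_1)/V_j(u_1)$, which tends to $F_\ell/F_j$ as $\eta\to0$. Finally, let $j\to\infty$. ∎

### 3.3 A Fixed Learning Rate

**Theorem 3.** *Fix $\eta$. Suppose that $\rho=\rho_1>0$ and that $\rho_k<\rho$ for all $k\ge2$. As $u_1=m_1/\sigma_\eta\to\infty$,*

$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T(S_1)}{\mathrm{Reg}_T(S_0)}=1+\big(1-3\rho+o(1)\big)\,\bar\Phi\Big(u_1\sqrt{\tfrac{1-\rho}{1+\rho}}\Big).$$

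For large $u_1$, flips therefore win when $\rho>1/3$ and votes win when $\rho<1/3$. The hypothesis holds, for example, when $H=\mathrm{Id}$ and $\eta<1$. The order then reverses at $\eta=2/3$. The proof is in Appendix A.7.

## 4 Conclusion

At small learning rates, flips beat votes because the number of crossings in an episode has smaller relative variance than its number of dissents. Counting each episode once removes the remaining loss. This makes debounced consistency a candidate target for the ranking loss of Li et al. (2023).

Our analysis covers two classes and stationary Gaussian dynamics, and optimality is among scores that use predicted labels only. Theorems 2 and 3 also need a common noise law and take $T\to\infty$ first. The size of the gain in deep networks remains an empirical question.

## A Appendix

Appendices A.1–A.5 prove the lemmas for Theorem 1, and their limits are those of that theorem. Appendix A.6 treats AURC. Appendix A.7 proves Theorem 3.

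We write $p=\bar\Phi(u)$ and $\bar p=\phi(u)/u$, so that $p\le\bar p$ and $p\sim\bar p$ as $u\to\infty$. The variable $X_t=u(Z_t-u)$ has density

$$\bar p\,e^{-x-x^2/(2u^2)}\le\bar p\,e^{-x}.\tag{1}$$

### A.1 The training dynamics

**Lemma 1.** *There are constants $c_0,C>0$ such that the following hold for small $\eta$.*

*(i) $u^2\asymp1/\eta$, and $u^2(1-\rho_k)\to|k|\delta$ for each $k$.*

*(ii) Let $U$ depend on $(w_t)_{t\le0}$ and $U'$ on $(w_t)_{t\ge k}$. If $e^{-c_0\eta k}\le r_0\le1$, then*

$$|\operatorname{Cov}(U,U')|\le r_0^{-1}e^{-c_0\eta k}\,\|U\|_{1+r_0}\|U'\|_{1+r_0}.$$

*In particular, $|\rho_k|\le e^{-c_0\eta k}$.*

*(iii) The spectral density $\mathsf s(\omega)=\sum_k\rho_ke^{ik\omega}$ satisfies $1/\mathsf s(\omega)\le Cu^2(|1-e^{i\omega}|^2+\eta^2)$.*

*Part (ii) also holds for any fixed $\eta$, with $c_0$ depending on $\eta$.*

*Proof.* Let $M=\mathrm{Id}-\eta H$ and write $\operatorname{Cov}(w_t)=\eta\Gamma_\eta$. Then $\Gamma_\eta=M\Gamma_\eta M+\eta\Sigma$, so $\Gamma_\eta\to\Gamma\succ0$. Part (i) follows from

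$$\sigma_\eta^2=\eta\, g^\top\Gamma_\eta g,\qquad \rho_k=\frac{g^\top M^{|k|}\Gamma_\eta g}{g^\top\Gamma_\eta g},\qquad 2g^\top H\Gamma g=g^\top\Sigma g .$$

The whitened weights have lag-$k$ covariance $B^k$, where $B=\Gamma_\eta^{-1/2}M\Gamma_\eta^{1/2}$. Since $BB^\top=\mathrm{Id}-\eta\Gamma_\eta^{-1/2}\Sigma\Gamma_\eta^{-1/2}$, we have $\|B\|\le e^{-c_0\eta}$.

By the Markov property, we may replace $U$ and $U'$ by their conditional expectations given $w_0$ and $w_k$, respectively. Expanding in Hermite components bounds the covariance by $\sum_{n\ge1}e^{-c_0\eta kn}\|U_n\|_2\|U_n'\|_2$. Nelson's hypercontractive inequality states that $\sum_n r_0^n\|U_n\|_2^2\le\|U\|_{1+r_0}^2$. With Cauchy–Schwarz, this gives (ii).

For (iii), use $\mathsf s(\omega)=\eta^2\sigma_\eta^{-2}\|\Sigma^{1/2}(e^{i\omega}-M)^{-1}g\|^2$ and $\|e^{i\omega}-M\|\le|1-e^{i\omega}|+\eta\|H\|$. ∎

### A.2 Counting patterns

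Let $(W_k)_{k\ge0}$ and $(W_{-k})_{k\ge0}$ be independent random walks from $0$ with steps $\mathcal N(-\delta,2\delta)$. Let $\mu$ be the law of $(x+W_k)_{k\in\mathbb Z}$, integrated against $e^{-x}dx$ on $\mathbb R$. Under $\mu$ we again write $X_k$ for the path and $I_k=\mathbb 1\{X_k>0\}$.

The joint density of $(X_0,X_1)$ under $\mu$ is

$$e^{-(x+y)/2}\,e^{-\delta/4}\,(4\pi\delta)^{-1/2}e^{-(x-y)^2/(4\delta)}.\tag{2}$$

It is symmetric, so $\mu$ is reversible and shift invariant. In particular, for $k\ge1$,

$$\mu(I_0I_k)=2\mu(0<X_0<X_k)=2\mathbb P(W_k>0)=b_k .$$

The same symmetry argument for $(Z_0,Z_k)$ gives

$$p_k:=\mathbb EI_0I_k=\int_u^\infty2\phi(x)\bar\Phi(\tau_kx)\,dx\le p\,e^{-u^2(1-\rho_k)/4},\qquad \tau_k^2=\frac{1-\rho_k}{1+\rho_k}.\tag{3}$$

**Lemma 2.** *Let $A_t=I_t\,\chi(I_{t+1},\dots,I_{t+\ell})$ for a fixed nonzero $\{0,1\}$-valued function $\chi$, and let $N=\sum_{t=1}^{T-\ell}A_t$. Then*

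$$\partial_u\mathbb EN\sim-Tu\bar p\,\mu(A_0),\qquad \operatorname{Var}N\sim T\bar p\sum_{k\in\mathbb Z}\mu(A_0A_k).$$

*Proof.* Given $X_0=x$, the increments $X_k-X_0$ are Gaussian. Their means are $-(u^2+x)(1-\rho_k)$ and their covariances are $u^2(\rho_{j-k}-\rho_j\rho_k)$. By Lemma 1(i), they converge to $(W_k)$ in finite-dimensional law.

Let $E$ be an event that prescribes finitely many $I_k$, including $I_0=1$. By (1) and dominated convergence,

$$\mathbb P_{u+h/u}(E)/\bar p\to e^{-h}\mu(E)>0\qquad\text{for all }h\in\mathbb R .$$

By Prékopa's theorem, the Gaussian probability of a translated convex set is log-concave in the translation. So the left side is log-concave in $h$. Derivatives of concave functions converge when the pointwise limit is differentiable. This proves the first claim.

It also shows that $\operatorname{Cov}(A_0,A_k)/\bar p\to\mu(A_0A_k)$ for each $k$. To sum over $k$, put $k_\eta=\ell+1/(c_0\eta)$.

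For $1\le k\le k_\eta$, (3) and Lemma 1 give $|\operatorname{Cov}(A_0,A_k)|\le pe^{-c_1k}+p^2$ for some $c_1>0$, and $k_\eta p^2=o(p)$. For $k>k_\eta$, Lemma 1(ii) with $r_0=1/2$ bounds the total by $Cp^{4/3}/\eta=o(p)$. The second claim follows by dominated convergence. ∎

For the pattern $A$ that defines $N_\ell$, we obtain

$$Tu\phi(u)\,\mathcal V(N_\ell)\to f_\ell:=\frac{\sum_k\mu(A_0A_k)}{\mu(A_0)^2}.\tag{4}$$

### A.3 Comparing the constants

**Lemma 3.** *The numbers $F_\ell=\theta f_\ell$ satisfy Theorem 1(c).*

*Proof.* **Episodes.** Almost every path tends to $-\infty$ in both directions. If it exceeds $0$, it has exactly one last dissent and one maximizer. Let $\Omega_0$ be the event that the last dissent is at time $0$. Decomposing by the position of the maximizer and shifting gives

$$\mu(\Omega_0)=\mu\big(X_0=\max_kX_k>0\big)=\mathbb P(W_k\le0\ \ \forall k\in\mathbb Z)=\theta .$$

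The last step is Spitzer's identity, $\mathbb P(W_k\le0\ \forall k\ge1)=\exp(-\sum_{k\ge1}\mathbb P(W_k>0)/k)$, applied to both halves of the walk.

Let $R=\sum_tA_t$ under the probability measure $\mu(\cdot\mid\Omega_0)$. Shifting the last dissent to $0$ gives $\mu(A_0)=\theta\,\mathbb ER$ and $\sum_k\mu(A_0A_k)=\theta\,\mathbb ER^2$. Hence

$$F_\ell=\mathbb ER^2/(\mathbb ER)^2\ge1 .$$

For $\ell=1$ the inequality is strict, because $R$ takes the values $1$ and $2$ with positive probability.

Next, $\mu(A_0)\ge\theta$, and $A_0A_k=0$ for $1\le k\le\ell$. Together with $\mu(A_0A_k)\le b_k$, these facts give the upper bound on $F_\ell$. Also $f_0=1+2\sum_{k\ge1}b_k$.

**A formula for flips.** Now take $\ell=1$. Put

$$s=\sqrt{\delta/2},\qquad a=\bar\Phi(s),\qquad q=\mu(A_0)=1-2a .$$

The probability of an upcrossing in one step from $y$ is $\psi(y)=\mathbb 1\{y\le0\}\,\bar\Phi(s+|y|/(2s))$. By reversibility, $\mu(A_0=1,X_1\in dy)=e^{-y}\psi(y)\,dy$.

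After a downcrossing, the later downcrossings and upcrossings are equal in number. Therefore

$$f_1=\frac{q+2G}{q^2},\qquad G=\sum_{j\ge0}\langle\psi,\mathsf P^j\psi\rangle .$$

Here $\mathsf P$ is the transition operator of the walk, and the inner product is that of $L^2(e^{-x}dx)$.

By (2), the isometry $\psi\mapsto e^{-x/2}\psi$ turns $\mathsf P$ into the Fourier multiplier $e^{-z}$, with $z=\delta(\omega^2+1/4)$. We have $1/z\le1/(1-e^{-z})\le1+1/z$, and $1/(\omega^2+1/4)$ is the Fourier transform of $e^{-|x|/2}$. Thus

$$\frac{\mathcal E}{\delta}\le G\le\langle\psi,\psi\rangle+\frac{\mathcal E}{\delta},\qquad \mathcal E=\iint\psi(x)\psi(y)e^{-\max(x,y)}\,dx\,dy .$$

On the support, $1\le e^{-\max(x,y)}\le e^{-x}$. So $(\int\psi)^2\le\mathcal E\le q\int\psi$, where $\int\psi=2s(\phi(s)-sa)$.

Since $\psi\le a$, we have $\langle\psi,\psi\rangle\le aq$. Since $\bar\Phi(s+x)\le ae^{-sx-x^2/2}$ for $x\ge0$, we also have $\langle\psi,\psi\rangle\le\sqrt\pi sa^2$. Therefore

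$$\frac Gq\le\min\Big\{a,\frac{\sqrt\pi sa^2}{q}\Big\}+\frac{\phi(s)}s-a.\tag{5}$$

**Small $\delta$.** Craig's formula for the normal tail says that $b_t=\mathbb E\lambda^t$ for real $t\ge0$. Here $\lambda=\exp(-\delta/(4\sin^2\vartheta))$, with $\vartheta$ uniform on $(0,\pi/2)$. By monotone convergence,

$$\log(\theta/\delta)=\mathbb E\log\frac{1-\lambda}{\delta}\to-\mathbb E\log(4\sin^2\vartheta)=0 .$$

Since $b_t$ decreases and $\int_0^\infty b_t\,dt=2/\delta$, we have $f_0\sim4/\delta$. Since $q\sim\int\psi\sim\sqrt{\delta/\pi}$, we have $G\to1/\pi$ and $f_1\sim2/\delta$. Hence $(F_0,F_1)\to(4,2)$.

It remains to prove $f_1<f_0$ for every $s>0$. We use $\bar\Phi(1)=0.15865\ldots$ and $\phi(1)=0.24197\ldots$.

**The case $s\ge1$.** By (5),

$$\frac G{qa}\le\frac{\sqrt\pi sa}{q}+\frac{\phi(s)}{sa}-1 .$$

On $s\ge1$, the product $sa$ decreases, while $q$ and $sa/\phi(s)=\int_0^\infty e^{-x-x^2/(2s^2)}dx$ increase. So the right side is at most its value at $s=1$, which is below $0.412+0.526<1$.

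Jensen's inequality gives $b_k\ge b_1^k$. Hence

$$f_1<\frac{1+2a}{1-2a}=1+2\sum_{k\ge1}b_1^k\le f_0 .$$

**The case $s\le1$.** By (5), $f_1\le(1+2\phi(s)/s)/q$. The function $b_t$ is convex, so the trapezoid rule gives

$$f_0\ge1+b_1+2\int_1^\infty b_t\,dt=q+\frac{4\phi(s)}s+\frac{2(1-q)}{s^2}.$$

With $\kappa=q/s$, it follows that

$$q^2(f_0-f_1)\ge2\kappa^2(1-q)+2\phi(s)\kappa(2q-1)-q(1-q^2).$$

Concavity of $q$ in $s$ gives $\kappa\ge0.68$. We also have $\kappa\ge2\phi(s)\ge0.48$, $q\le0.69$ and $q(1-q^2)\le2/(3\sqrt3)<0.385$.

If $q\le1/2$, the right side is at least $\kappa^2-0.385>0$. If $q>1/2$, it is at least

$$0.9248(1-q)+0.3264(2q-1)-0.385=0.2134-0.272q>0.\qquad∎$$

### A.4 The information in the whole history

**Lemma 4.** $\limsup J_T(u)/(Tu^2\bar p)\le\theta$.

*Proof.* Let $\mathsf R$ be the covariance matrix of $Z=(Z_1,\dots,Z_T)$. Take any bounded Lipschitz field $v:\mathbb R^T\to\mathbb R^T$ with $v_t(z)=1$ whenever $z_t=u$, and put

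$$D=v^\top\mathsf R^{-1}Z-\operatorname{div}v .$$

Each event $\{I=i\}$ is an orthant, which moves with velocity $(1,\dots,1)$ as $u$ increases. On every face, this velocity has the same normal component as $v$. The divergence theorem therefore gives $\partial_u\mathbb P_u(I=i)=-\mathbb E[D;I=i]$. By Jensen's inequality and the Gaussian divergence isometry (Nualart, 2006, Proposition 1.3.1),

$$J_T(u)\le\mathbb ED^2=\mathbb E\,v^\top\mathsf R^{-1}v+\sum_{j,t=1}^T\mathbb E\,[\partial_jv_t\,\partial_tv_j].\tag{6}$$

Fix $\varepsilon\in(0,1)$. For all $t\in\mathbb Z$, define

$$v_t=\exp\min\Big\{0,\ \max_{1\le j\le T}\big(X_j-\varepsilon|t-j|\big)\Big\}.$$

The coordinates $1,\dots,T$ form an admissible field, because $X_t=0$ forces $v_t=1$.

**The first term of (6).** We have $v^\top\mathsf R^{-1}v=\sup_y(2y^\top v-y^\top\mathsf Ry)$, over sequences $y$ supported in $[1,T]$. By Parseval's identity, this is at most $\frac1{2\pi}\int_{-\pi}^{\pi}|\hat v|^2/\mathsf s$. Lemma 1(iii) and the bound $|v_{t+1}-v_t|\le2\varepsilon v_t$ give

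$$v^\top\mathsf R^{-1}v\le Cu^2(\varepsilon^2+\eta^2)\sum_{t\in\mathbb Z}v_t^2 .$$

By (1), $\mathbb E\min\{1,e^{2(X_j-d)}\}\le2\bar pe^{-d}$ for every $d$. Bounding the maximum in $v_t$ by a sum gives

$$\mathbb E\sum_tv_t^2\le2T\bar p\sum_{k\in\mathbb Z}e^{-\varepsilon|k|}\le CT\bar p/\varepsilon .$$

Once $\eta\le\varepsilon$, the first term is therefore at most $C\varepsilon Tu^2\bar p$.

**The second term of (6).** Almost surely, the maximum defining $v_t$ has a unique maximizer $j(t)$, and

$$\partial_jv_t=uv_t\,\mathbb 1\{v_t<1,\ j=j(t)\}.$$

For $t\in[1,T]$, the relation $j(t)=j\ne t$ implies $X_j>X_t$, which rules out $j(j)=t$. Hence all off-diagonal terms vanish.

Fix $K$. For $K<t\le T-K$, (1) bounds the diagonal term by

$$u^2\bar p\int_{-\infty}^0e^{x}\,\mathbb P\big(X_{t+k}-X_t\le\varepsilon|k|\text{ for }|k|\le K\ \big|\ X_t=x\big)\,dx .$$

Each of the other $2K$ diagonal terms is at most $u^2\bar p$. The conditional convergence in the proof of Lemma 2 now yields

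$$\limsup\frac{J_T(u)}{Tu^2\bar p}\le C\varepsilon+\mathbb P\big(W_k\le\varepsilon|k|\text{ for }|k|\le K\big).$$

Let $\varepsilon\to0$ and then $K\to\infty$. The right side tends to $\theta$. ∎

### A.5 Passing to observable scores

**Lemma 5.** $\mathcal V(S_\ell)\sim\mathcal V(N_\ell)$.

*Proof.* Up to an affine map, $S_\ell=N_\ell+U$ for a score $U$. By Cauchy–Schwarz, $|\partial_u\mathbb EU|\le(J_T\,\mathbb EU^2)^{1/2}$. By Lemmas 2 and 4, it therefore suffices to show that $\mathbb EU^2=o(T\bar p)$.

For $\ell=1$ this is clear, since $U=(I_T-I_1)/2$. For other $\ell$, we have $|U|\le T\,\mathbb 1\{N_0\ge T/2\}$.

Fix $L\ge1$ and let $N'=\sum_{t=1}^{T-2L}I_t\max(I_{t+L},I_{t+2L})$. The triples $(t,t+L,t+2L)$ on which $I$ reads $(1,0,0)$ are disjoint. Hence $N_0\le N'+T/3+2L$. Since $\mathbb EN'=o(T)$, Chebyshev's inequality and Lemma 2 give

$$\limsup\frac{\mathbb EU^2}{T\bar p}\le36\sum_{k\in\mathbb Z}\min(b_{|k|},2b_L).$$

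The right side tends to $0$ as $L\to\infty$. ∎

### A.6 From ranking noise to AURC

Here $\eta$ is fixed and $T\to\infty$. We parametrize samples by $u\in[u_0,u_1]$, with density $\varpi(u)$ and error probability $r(u)$. Put $\gamma=\varpi(u_1)|r'(u_1)|$.

Let $Q_\alpha$ be the upper $\alpha$-quantile of $u$, and let $\mathsf a_\alpha$ indicate acceptance at coverage $\alpha$. Both $\mathsf a_\alpha$ and $\mathbb 1\{u>Q_\alpha\}$ have mean $\alpha$. Hence $\mathrm{Reg}_T=\int_0^1\Delta(\alpha)\,d\alpha/\alpha$, where

$$\Delta(\alpha)=\mathbb E\big[r(u)(\mathsf a_\alpha-\mathbb 1\{u>Q_\alpha\})\big]=\mathbb E\big[|r(u)-r(Q_\alpha)|\,|\mathsf a_\alpha-\mathbb 1\{u>Q_\alpha\}|\big].\tag{7}$$

**Lemma 6.** *Let $e(u)=\mathbb E_uA_0$ for the pattern of $N_\ell$. If $e'<0$ on $[u_0,u_1]$, then*

$$\frac{T}{\log T}\,\mathrm{Reg}_T(S_\ell)\to\frac{\gamma\,V_\ell(u_1)}4 .$$

*Proof.* Extend $e$ affinely to a decreasing $C^1$ bijection of $\mathbb R$. With $U$ as in Lemma 5, the estimate $\hat u=e^{-1}((N_\ell+U)/T)$ ranks samples as $S_\ell$ does. Put $Y_T=\sqrt T(\hat u-u)$. We claim that

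$$\sup_{T,u}\mathbb E_uY_T^4<\infty,\qquad Y_T\Rightarrow Y\sim\mathcal N(0,V_\ell(u_1))\quad\text{whenever }u=u_T\to u_1.\tag{8}$$

Bounded stationary sequences with exponential strong mixing obey the central limit theorem (Ibragimov and Linnik, 1971, Theorem 18.5.4). Their centered sums have fourth moment at most $CT^2$, where $C$ depends only on the bound and the mixing rate (Yokoyama, 1980). Lemma 1(ii) supplies the mixing. It also gives $\operatorname{Var}(N_\ell(u_T)-N_\ell(u_1))=o(T)$.

The delta method now proves (8) with $U$ omitted. Including $U$ changes nothing. It is either bounded, or at most $T$ in size and supported on $\{N_0\ge T/2\}$, which has probability $O(T^{-2})$ by the fourth moment bound.

**Middle coverages.** Let $\alpha_0=T^{-1/2}$ and $\alpha\in[\alpha_0,1-\alpha_0]$. Write $u=Q_\alpha+h/\sqrt T$, and let $Q_\alpha+z/\sqrt T$ be the acceptance threshold for $\hat u$. Up to ties, acceptance means $Y_T+h>z$. The coverage constraint reads

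$$\int_{h<0}\varpi(u)\,\mathbb P_u(\mathsf a_\alpha=1)\,dh=\int_{h>0}\varpi(u)\,\mathbb P_u(\mathsf a_\alpha=0)\,dh.\tag{9}$$

The range of $h$ contains a fixed neighborhood of $0$. If $z\to+\infty$, (8) sends the left side to $0$ and keeps the right side away from $0$. The case $z\to-\infty$ is symmetric. So $z$ is uniformly bounded, and

$$\mathbb P_u\big(\mathsf a_\alpha\ne\mathbb 1\{h>0\}\big)\le C(1+|h|)^{-4}.\tag{10}$$

By (7), $T\Delta(\alpha)\le C$ on this range.

Now take $\alpha=T^{-y}$ with $0<y<1/2$. Then $Q_\alpha\to u_1$, and the range of $h$ expands to $\mathbb R$. By (8)–(10), every limit point of $z$ solves $\mathbb E(Y-z)_+=\mathbb E(z-Y)_+$. Thus $z\to0$ and

$$T\Delta(\alpha)\to\gamma\int_{\mathbb R}|h|\,\mathbb P(Y>|h|)\,dh=\gamma V_\ell(u_1)/2 .$$

By dominated convergence in $y$, the middle coverages contribute $(\gamma V_\ell(u_1)/4+o(1))\log T/T$.

**Extreme coverages.** For $\alpha>1-\alpha_0$, use $\Delta(\alpha)\le1-\alpha$. For $\alpha<\alpha_0$, Cauchy–Schwarz and (10) at $\alpha_0$ give

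$$\Delta(\alpha)\le C\,\mathbb E[(u_1-u)\mathsf a_\alpha]\le C\sqrt\alpha\,\big(\mathbb E[(u_1-u)^2\mathsf a_{\alpha_0}]\big)^{1/2}\le C\sqrt\alpha\,T^{-3/4}.$$

Both ranges contribute $O(1/T)$. ∎

**Lemma 7.** $\liminf_{T\to\infty}\frac{T}{\log T}\mathrm{Reg}_T^*\ge\gamma/(4\bar J)$.

*Proof.* We may assume that $\bar J<\infty$. The acceptance sets of any score are nested. So $\mathsf a_\alpha=\mathbb 1\{\tilde u\ge Q_\alpha\}$ for some randomized function $\tilde u$ of $I$. Substituting $y=Q_\alpha$ in (7) gives

$$\mathrm{Reg}_T=\mathbb E\int_{\min(u,\tilde u)}^{\max(u,\tilde u)}|r(u)-r(y)|\,\Lambda(y)\,dy,\qquad \Lambda(y)=\frac{\varpi(y)}{\int_y^{u_1}\varpi}.$$

As $y\to u_1$, we have $\Lambda(y)\sim1/(u_1-y)$.

Fix $\varepsilon\in(0,1/4)$ and put $d_j=(1+\varepsilon)^{-j}$. Consider the intervals $K_j=[u_1-d_j,u_1-d_{j+1}]$ with $T^{-1/2+\varepsilon}\le d_j\le T^{-\varepsilon}$. Their number is asymptotic to $(1/2-2\varepsilon)\log T/\log(1+\varepsilon)$.

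Let $\tilde u_j$ be the projection of $\tilde u$ onto $K_j$. Keeping only $u,y\in K_j$, we see that $K_j$ contributes at least

$$(1-o(1))\,\frac\gamma2\cdot\frac{\varepsilon}{1+\varepsilon}\cdot\frac1{|K_j|}\int_{K_j}\mathbb E_u(\tilde u_j-u)^2\,du .$$

The van Trees inequality (Gill and Levit, 1995) states that, for a smooth density $\nu$ vanishing at the ends of $K_j$,

$$\int\mathbb E_u(\tilde u_j-u)^2\,\nu(u)\,du\ge\Big(\int J_T\,\nu+\int\nu'^2/\nu\Big)^{-1}.$$

Choose $\nu\le(1+\varepsilon)/|K_j|$ with $\int\nu'^2/\nu\le C_\varepsilon|K_j|^{-2}=o(T)$. Each interval then contributes at least

$$\frac{(1-o(1))\,\gamma\varepsilon}{2(1+\varepsilon)^2\,T(\bar J+o(1))},$$

uniformly in $j$ and in the score. Sum over $j$ and let $\varepsilon\to0$. ∎

### A.7 Proof of Theorem 3

Fix $\eta$ and let $u\to\infty$. Put $\beta=2\bar\Phi(\tau_1u)$. By (3) and l'Hôpital's rule,

$$p_1\sim\frac{p\beta}{1+\tau_1^2}=\frac{1+\rho}2\,p\beta,\qquad p_k=p^{2/(1+\rho_k)+o(1)}.$$

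So $p^2=o(p_1)$, and $p_k=o(p_1)$ for each $k\ge2$.

Let $A$ be the pattern of $N_0$ or $N_1$. Lemma 1(ii) with $r_0=\rho/2$ bounds the sum of $|\operatorname{Cov}(A_0,A_k)|$ beyond some fixed lag by $Cp^{2/(1+\rho/2)}=o(p_1)$. The finitely many remaining lags $k\ge2$ each contribute at most $p_k+p^2=o(p_1)$.

For votes, $\mathbb EA_0=p$ and $\mathbb EA_0A_1=p_1$. For flips, $\mathbb EA_0=p-p_1$ and $A_0A_1=0$. By (3), the derivatives of the two means are $-\phi(u)$ and $-\phi(u)(1-\beta)$. Hence

$$V_0(u)=\frac{p+2p_1+o(p_1)}{\phi(u)^2},\qquad V_1(u)=\frac{p-p_1+o(p_1)}{\phi(u)^2(1-\beta)^2},$$

and

$$\frac{V_1(u)}{V_0(u)}=1+2\beta-\frac{3p_1}{p}+o(\beta)=1+\frac{1-3\rho}2\,\beta+o(\beta).$$

Both derivatives are negative for all $u>0$, so Lemma 6 applies to both scores. It identifies $V_1(u_1)/V_0(u_1)$ with the limit of the regret ratio. ∎
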